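\documentclass[letterpaper,12pt,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\Prob}{\mathrm{Prob}}

\begin{document}
\title{No Barrier-like Condition on Finitely Many Borel State Functions Is Sufficient and Necessary for Set-Based Stochastic Reach-avoid Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether lower bounds on infinite-horizon reach-avoid probabilities over a set of initial states can be characterized by a barrier-like condition, as lower bounds on safety probabilities can. We consider all conditions that are sufficient for arbitrary Borel systems and that access the dynamics only through one-step expectations of finitely many Borel functions of the state, null sets, and lower bounds on one-step probabilities up to a constant factor. The functions may be unbounded, and the constraints may have any form. We prove that no such condition is necessary.

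The counterexample is a continuous, piecewise polynomial system in three dimensions that safely reaches a compact target with probability one from every safe state. For any finite family of functions and any $\eta>0$, we construct a second Borel system with the same one-step expectations and null sets, whose transitions are within total variation distance $\eta$ of the first. From some point of a fixed compact initial set, the second system reaches the target with probability at most $\eta$. The construction uses the Galvin--Prikry theorem. We deduce that none of the four hypotheses in the set-based converse theorem of Xue and Ong can be dropped, whichever condition of this class is used. For bounded functions, necessity already fails at a single initial state when the threshold equals the exact probability.
\end{abstract}

\section{Introduction}
Barrier certificates reduce a statement about all trajectories of a stochastic system to constraints on a few functions and their one-step expectations \cite{prajna2007framework}. A converse theorem shows that nothing is lost in this reduction: if the specification holds, then a certificate exists.

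For stochastic discrete-time systems, Xue \cite{xue2024} obtained converse theorems from Bellman equations. For safety the result is unconditional. One function characterizes lower bounds on the safety probability for every system, threshold and initial set \cite[Theorem 1, Remark 1]{xue2024}. The two reach-avoid theorems of \cite{xue2024} are conditional. One assumes that every trajectory almost surely enters the target or leaves the safe set. The other assumes a strict probability margin and a single initial state, and its extension to initial sets was left open \cite[Remark 5]{xue2024}. Xue and Ong \cite{xueong} later gave an extension under four hypotheses: continuous dynamics, open safe and target sets, a compact initial set, and a strict margin.

These hypotheses could be artifacts of the particular inequalities used. One may hope to remove them with more auxiliary functions, unbounded functions, nonlinear or lexicographic constraints, or state-dependent discount factors. The reach-avoid theory would then be as complete as the safety theory.

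We show that this is impossible. We call a condition barrier-like if it accesses the dynamics only through one-step expectations of finitely many Borel functions of the state, null sets, and lower bounds on one-step probabilities up to a constant factor (Definition \ref{def:cond}). We call it sufficient if it implies the specification for every Borel system. The results are as follows.
\begin{enumerate}
\item There is a continuous, piecewise polynomial system on $\R^3$, with compact target and initial sets, whose reach-avoid probability is one at every safe state. It satisfies no sufficient barrier-like condition for any positive threshold (Theorem \ref{thm:main}). This is the main result.
\item If any one of the four hypotheses of \cite{xueong} is dropped and the other three are kept, then no sufficient barrier-like condition is necessary (Theorem \ref{thm:four}).
\item If the functions are bounded, then no sufficient barrier-like condition is necessary at the exact threshold, even for a single initial state (Theorem \ref{thm:bounded}).
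\end{enumerate}
The results do not cover infinite families of functions, expectations of functions of two consecutive states, or conditions that are sufficient only within a restricted class of systems.

The counterexample is a countdown that is occasionally redrawn at random. The law of each redraw is written in the digits of the initial state, and those digits are erased as they are used. A function of the next state therefore cannot be adapted to the law that produced that state. Using Ramsey theory, we choose the digits so that a small change in the rare redraws hides frequent postponements of the countdown from all the given functions.

\section*{Related Work}
Converse theorems for deterministic barrier certificates include \cite{prajna2007convex,ratschan}. For stochastic reach-avoid specifications, sufficient conditions were given in \cite{xue2021,zikelic}, and the closest converse results are \cite{xue2024,xueong}. Continuous and polynomial certificates were obtained in \cite{xuecont} under additional boundedness and absolute continuity hypotheses.

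For almost-sure reachability, lexicographic ranking supermartingales were introduced in \cite{agrawal}, and a rule combining a supermartingale with a progress condition in \cite{mciver}. Completeness theorems for supermartingale and variant rules have been given for countable state spaces \cite{ms}, under topological hypotheses \cite{mss}, and for Markov processes on general state spaces \cite{labbadi}. A reduction of $\omega$-regular verification to such rules is given in \cite{abate}. Our result concerns a certificate that must serve all points of an uncountable initial set at once. The nearest negative result is \cite{kordabad}, which shows that polynomial templates lose completeness. There the obstruction comes from the template. Here all Borel functions are allowed, and the form of the constraints is not fixed.

Several ingredients come from other areas. Perturbing a measure while keeping finitely many integrals fixed is a classical device, recently applied to Markov chain Monte Carlo diagnostics in \cite{smola}. The Galvin--Prikry theorem \cite{galvin} was used in \cite{kst} to rule out finite Borel colorings of the shift graph, and we use it on a shift in the same spirit. A related gap between pointwise and uniform Borel solutions is known in gambling theory \cite{blackwell}. Storing a tape in the digits of a real variable is standard for piecewise affine maps \cite{koiran}.

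Section \ref{sec:pre} states the verification problem and defines barrier-like conditions. Section \ref{sec:single} treats bounded functions and a single initial state, where the mechanism is easiest to see. Section \ref{sec:set} proves the results for initial sets. Section \ref{sec:ex} applies them to known conditions, and Section \ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}
All sets, functions and kernels are Borel. We write $[z]=\min\{1,\max\{0,z\}\}$ for $z\in\R$, and $\delta_z$ for the unit mass at $z$. Inequalities between measures hold on every Borel set, and $|\rho|$ is the variation of a signed measure $\rho$. For an infinite set $H\subseteq\N$, the space of its infinite subsets is $[H]^\infty$, with the topology inherited from $\{0,1\}^{\N}$.

\subsection{Problem Statement}
Consider the system
\begin{equation}
\label{system}
\x(t+1)=\bm f(\x(t),\bm\theta(t)),\qquad t\in\N,
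\end{equation}
with states in $\R^\nu$ and i.i.d.\ disturbances $\bm\theta(t)$. Its transition kernel is $P(\x,A)=\Prob(\bm f(\x,\bm\theta)\in A)$, and we write $Pg(\x)=\mathbb E_{\bm\theta}[g(\bm f(\x,\bm\theta))]$. Every kernel on $\R^\nu$ arises in this way from a Borel map and a disturbance that is uniform on $[0,1]$ \cite[Lemma 3.22]{kallenberg}. We therefore identify systems with kernels.

\begin{definition}[Reach-avoid Verification]
A specification consists of a safe set $\X$, a target set $\X_r\subseteq\X$, an initial set $\X_0\subseteq\X\setminus\X_r$ and a threshold $\epsilon\in[0,1]$. Let $V_P(\x)$ be the probability that the trajectory from $\x$ enters $\X_r$ without having left $\X$. The specification holds for $P$ if $V_P(\x)\geq\epsilon$ for all $\x\in\X_0$.
\end{definition}

The discounted condition of \cite{xue2024} asks for $\gamma\in(0,1)$ and a function $v$, bounded on $\X$, with
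\begin{equation}
\label{discount}
\begin{cases}
v\geq\epsilon & \text{on }\X_0,\\
v\leq\gamma Pv & \text{on }\X\setminus\X_r,\\
v\leq1 & \text{on }\X_r,\\
v\leq0 & \text{on }\R^\nu\setminus\X.
\end{cases}
\end{equation}
It is always sufficient. By \cite[Theorem 2]{xueong}, it can be satisfied under the following four hypotheses.
\begin{itemize}
\item[] (H1) The map $\bm f(\cdot,\bm\theta)$ is continuous for every $\bm\theta$.
\item[] (H2) The sets $\X$ and $\X_r$ are open.
\item[] (H3) The set $\X_0$ is compact.
\item[] (H4) $V_P(\x)>\epsilon$ for all $\x\in\X_0$.
\end{itemize}

\subsection{Barrier-like Conditions}
To treat all barrier-like conditions at once, we describe the information about the system that they use.

\begin{definition}[Imitation]
\label{def:imit}
Let $\bm g=(g_1,\ldots,g_m)$ be a finite family of functions $\R^\nu\to[0,\infty]$, and let $\eta\in(0,1)$. A kernel $Q$ is a $(\bm g,\eta)$-imitation of $P$ if, for every $\x$,
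\begin{equation}
\label{imit}
\begin{cases}
Qg_i(\x)=Pg_i(\x), & i=1,\ldots,m,\\
(1-\eta)P(\x,\cdot)\leq Q(\x,\cdot)\leq C(\x)P(\x,\cdot) & \text{for some }C(\x)<\infty.
\end{cases}
\end{equation}
\end{definition}

A signed function is included by listing its positive and negative parts. The second line of \eqref{imit} implies that $P(\x,\cdot)$ and $Q(\x,\cdot)$ have the same null sets and the same integrable functions. It also implies that they differ by at most $\eta$ on every event. Decreasing $\eta$ makes the definition more restrictive.

\begin{definition}[Barrier-like Condition]
\label{def:cond}
A condition is a property of pairs consisting of a kernel and a specification.
\begin{enumerate}
\item It is \emph{barrier-like} if, whenever it is satisfied by $P$ and a specification, there are a finite family $\bm g$ and an $\eta\in(0,1)$ such that every $(\bm g,\eta)$-imitation of $P$ satisfies it with the same specification.
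\item It is \emph{bounded} if, in addition, $\bm g$ can always be chosen bounded.
\item It is \emph{sufficient} if the specification holds for every pair that satisfies it.
\end{enumerate}
\end{definition}

For instance, solvability of \eqref{discount} is a bounded barrier-like condition. If $v$ is a solution, then so is the bounded function $g_1=\max\{v,0\}$, and $g_1$ remains a solution for every kernel $Q$ with $Qg_1=Pg_1$. In general the number of functions may depend on the system. Section \ref{sec:ex} gives more instances.

\section{Reach-avoid Verification from a Single State}
\label{sec:single}
This section shows that bounded functions cannot remove the strict margin from \cite[Theorem 3]{xue2024}. We begin with an estimate that will be used again in Section \ref{sec:set}. It says that a deadline is likely never to be met if it is postponed often enough and far enough. Call a pair of positive integers $(n,a)$ \emph{admissible} if $a<n\leq2a$. Here $n$ is the current round and $a$ is the round of the last postponement.

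\begin{lemma}
\label{lem:survive}
Let $N\geq2$ and $\delta\in(0,1)$. Let $(S_n)_{n\geq N}$ be a real Markov chain, not necessarily homogeneous, and let sets $I_{n,a}\subseteq\R$ be given for $a<n\leq2a+1$. Suppose that $S_N\in I_{N,N-1}$. Suppose also that, for all admissible $(n,a)$ with $n\geq N$ and all $s\in I_{n,a}$,
\begin{equation}
\label{survive}
\begin{split}
\Prob(S_{n+1}\notin I_{n+1,a}\cup I_{n+1,n}\mid S_n=s)&\leq5\cdot2^{-n},\\
\Prob(S_{n+1}\in I_{n+1,n}\mid S_n=s)&\geq\delta.
\end{split}
\end{equation}
Then, except on an event of probability at most
\[e(N,\delta):=10\cdot2^{-N}+(1-\delta)^{N-1}/\delta,\]
every $S_n$ lies in a set $I_{n,a}$ with $(n,a)$ admissible.
\end{lemma}
\begin{proof}
Put $a_N=N-1$. Put $a_{n+1}=n$ if $S_{n+1}\in I_{n+1,n}$, and $a_{n+1}=a_n$ otherwise. Stop at the first $n$ for which $S_n\notin I_{n,a_n}$ or $n=2a_n+1$. Before stopping, $(n,a_n)$ is admissible.

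A stop of the first kind has probability at most $\sum_{n\geq N}5\cdot2^{-n}$. A stop of the second kind with $a_n=a$ requires that none of the $a$ transitions from rounds $a+1,\ldots,2a$ changes $a_n$. This has probability at most $(1-\delta)^a$. Summing over $a\geq N-1$ gives the bound.
\end{proof}

Consider the following system on pairs $(n,k)$ of positive integers with $k>n$. The next state is $(n+1,k')$. With probability $1-2^{-n}$ the deadline is kept, so that $k'=k$. With probability $2^{-n}$ it is redrawn from the law $\sum_{j\geq1}2^{-j}\delta_j$. All other points of $\R^2$ are fixed and form the target. Let $\X=\R^2$, $\X_0=\{(1,2)\}$ and $\epsilon=1$.

\begin{theorem}
\label{thm:bounded}
This specification holds, but the system satisfies no sufficient bounded barrier-like condition for it.
\end{theorem}
\begin{proof}
1) By the Borel--Cantelli lemma, the deadline is almost surely redrawn only finitely often. Hence $n$ eventually reaches it, and the specification holds.

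2) Let a bounded family $\bm g$ and $\eta\in(0,1)$ be given. It suffices to find a $(\bm g,\eta)$-imitation for which the specification fails.

Put $G_n(k)=\bm g(n+1,k)\in\R^m$ and $R_n=2^{-n}\sum_{j\geq1}2^{-j}\delta_j$. By a diagonal argument, there is an infinite set $H$ of positive integers along which $G_n$ converges for every $n$. For fixed $n$, choose among the vectors $G_n(j)-G_n(1)$ a basis of their span. The coordinates of $G_n(k')-G_n(k)$ in this basis tend to zero as $k,k'\to\infty$ in $H$. So there is $\kappa_n$ with the following property. For all $k,k'\in H$ with $k,k'\geq\kappa_n$, there is a signed measure $\rho$ of total mass zero such that
\[|\rho|\leq R_n,\qquad\int G_n\,d(\delta_{k'}-\delta_k+\rho)=0.\]

Choose $\ell_1<\ell_2<\cdots$ in $H$ with $\ell_a>\max\{2a,\kappa_1,\ldots,\kappa_{2a}\}$. At each state $(n,\ell_a)$ with $(n,a)$ admissible, add
\[\tfrac\eta2(\delta_{\ell_n}-\delta_{\ell_a}+\rho)\]
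to the law of the next deadline, where $\rho$ corresponds to $k=\ell_a$ and $k'=\ell_n$. Leave all other transitions unchanged, and call the result $Q$.

The original law dominates $\frac12\delta_{\ell_a}+R_n$. Hence $Q$ is a $(\bm g,\eta)$-imitation of $P$. The new law gives mass at least $\eta/2$ to $\ell_n$, and mass at most $2\cdot2^{-n}$ to the complement of $\{\ell_a,\ell_n\}$.

Lemma \ref{lem:survive} now applies with $I_{n,a}=\{\ell_a\}$ and $\delta=\eta/2$. Take $N$ with $e(N,\delta)<1$. Since $\ell_a>n$ for admissible $(n,a)$, the $Q$-trajectory from $(N,\ell_{N-1})$ avoids the target with positive probability. That state is reached from $(1,2)$ with positive probability, by redrawing $\ell_{N-1}$ at the first step and then keeping it. Thus $V_Q(1,2)<1$.
\end{proof}

\begin{remark}
Boundedness is needed in Theorem \ref{thm:bounded}, since almost-sure termination on countable state spaces can be certified with unbounded supermartingales \cite{ms}. For initial sets, we will need neither boundedness nor an exact threshold. $\blacksquare$
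\end{remark}

\section{Reach-avoid Verification from an Initial Set}
\label{sec:set}
Subsection \ref{sub:system} defines the system and shows that its specification holds. Subsection \ref{sub:ramsey} proves the Ramsey lemma that replaces the diagonal argument above. Subsection \ref{sub:main} constructs the imitations, and Subsection \ref{sub:four} examines (H1)--(H4).

\subsection{The System}
\label{sub:system}
The state is $\x=(y,b,s)\in\R^3$. The disturbance $\bm\theta=(\xi,r,u)$ has three independent components.
\begin{itemize}
\item The variable $\xi$ satisfies $\Prob(\xi\geq z)=1/z$ for $z\geq1$.
\item The variable $r$ is obtained by choosing $p\geq1$ with probability $2^{-p}$, and then a multiple of $2^{-p}$ in $[0,1]$ uniformly.
\item The variable $u$ is uniform on $[0,1]$.
\end{itemize}
Thus $r$ takes each multiple of $2^{-p}$ in $[0,1]$ with probability at least $8^{-p}$, for every $p\geq1$. It takes each of the values $0$ and $1$ with probability at least $1/6$.

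Put $\chi=[\xi b-1]$. On the cube $[0,1]^3$, define
\begin{equation}
\label{example}
\bm f(\x,\bm\theta)=
\begin{cases}
\big(5y,\ b/2,\ s\big), & y\in[0,\frac15],\\[2pt]
\big(5y-2,\ (1+b)/2,\ [2s]\big), & y\in[\frac25,\frac35],\\[2pt]
\big(5y-4,\ 0,\ [4u((1-\chi)s+\chi|b-r|)]\big), & y\in[\frac45,1].
\end{cases}
\end{equation}
On the two remaining intervals, interpolate linearly in $y$. Outside the cube, apply $\bm f$ to $([y],[b],[s])$. The resulting map is jointly continuous, is polynomial on each of finitely many semialgebraic pieces, and takes values in the cube. Let $P$ be its kernel, and put
\begin{equation}
\label{sets}
\begin{split}
\X&=(-2,2)^3,\qquad\X_0=[0,1]\times\{-1\}\times[0,1],\\
\X_r&=\big\{\x\in[0,1]^3\ \big|\ y\in\{0\}\cup[\tfrac15,\tfrac25]\cup[\tfrac35,\tfrac45]\ \text{ or }\ s\in\{0,1\}\big\}.
\end{split}
\end{equation}
The initial value $b=-1$ acts as $b=0$. It only serves to keep $\X_0$ disjoint from $\X_r$.

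The pair $(y,b)$ evolves deterministically. The variable $y$ is a tape whose base-$5$ digits are read and erased one at a time. The digits $0$ and $2$ push a binary digit into the buffer $b$. The digit $4$ triggers a random update of $s$ and clears the buffer. We call a step of this last kind a \emph{draw}. At a draw,
\begin{equation}
\label{chi}
\Prob(\chi>0)=b,\qquad\Prob(\chi=1)=b/2.
\end{equation}
The quantity $\log(1/s)$ is the countdown, and the event $\chi=1$ redraws it.

\begin{proposition}
\label{pro:as}
For \eqref{example} and \eqref{sets}, $V_P(\x)=1$ for all $\x\in\X$.
\end{proposition}
\begin{proof}
From time $1$ on, the trajectory lies in the cube, so it never leaves $\X$. We may assume that the deterministic sequence $y(t)$, $t\geq1$, avoids $\{0\}\cup[\frac15,\frac25]\cup[\frac35,\frac45]$. It remains to show that the event that $0<s(t)<1$ for all $t\geq1$ is null.

1) Suppose there are finitely many draws. The first branch of \eqref{example} cannot be used forever, because it multiplies $y>0$ by $5$. Hence $s$ is doubled infinitely often and is eventually never decreased. It cannot stay in $(0,1)$.

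2) Suppose the values of $b$ at the draws have infinite sum. At each draw, the event that $\chi=1$, $|b-r|\geq\frac12$ and $u\geq\frac12$ has probability at least $b/24$, and it sets $s$ to $1$. These events are independent, so one of them occurs almost surely.

3) Suppose there are infinitely many draws and that sum is finite. By \eqref{chi}, almost surely $\chi=0$ at all but finitely many draws. From then on, while $s$ stays in $(0,1)$, each draw multiplies it by $4u$ and no other step decreases it. Since $\mathbb E[\log(4u)]=\log4-1>0$, the strong law of large numbers shows that $s$ almost surely leaves $(0,1)$.
\end{proof}

\subsection{A Ramsey Lemma}
\label{sub:ramsey}
We use the Galvin--Prikry theorem \cite{galvin} in the following form. If $H\subseteq\N$ is infinite and $[H]^\infty$ is partitioned into finitely many Borel sets, then one of them contains $[H']^\infty$ for some infinite $H'\subseteq H$.

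In our application, $\lambda^q$ will list the coefficients of a linear dependence. The lemma finds one coefficient that stays away from zero, such that the earlier coefficients converge and the later ones are very small.

\begin{lemma}
\label{lem:ramsey}
Let $H_0\subseteq\N$ be infinite, and let $\lambda^1,\lambda^2,\ldots:[H_0]^\infty\to\R^{d+1}$ be Borel maps whose values have maximum norm $1$. There is an infinite $H\subseteq H_0$ with the following property. For each $q$, there are an index $i\in\{1,\ldots,d+1\}$, a set $E\subseteq H$ with $|E|=i-1$, and a vector $\lambda^*$ with $\lambda^*_i\neq0$, such that:
\begin{enumerate}
\item $\lambda^q(E\cup Z)\to\lambda^*$ as $\min Z\to\infty$, uniformly over $Z\in[H]^\infty$;
\item if $Z\in[H]^\infty$, $\min Z$ is large enough, and $E\cup Z=\{z_1<z_2<\cdots\}$, then
\[|\lambda^q_k(E\cup Z)|\leq16^{-z_{k-1}}\qquad\text{for }i<k\leq d+1.\]
\end{enumerate}
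\end{lemma}
\begin{proof}
1) For $p=1,2,\ldots$, put $h_p=\min H_{p-1}$ and choose an infinite $H_p\subseteq H_{p-1}\setminus\{h_p\}$ as follows. For all $q\leq p$ and $F\subseteq\{h_1,\ldots,h_p\}$, the map $Z\mapsto\lambda^q(F\cup Z)$ must vary by at most $16^{-h_p}$ on $[H_p]^\infty$. To achieve this, partition $[-1,1]^{d+1}$ into finitely many small boxes and apply the Galvin--Prikry theorem once for each pair $(q,F)$.

Let $H=\{h_1,h_2,\ldots\}$. Its elements above $h_p$ lie in $H_p$. Hence, for every $q$ and every finite $F\subseteq H$, the vectors $\lambda^q(F\cup Z)$ converge to a limit $\Lambda^q(F)$ as $\min Z\to\infty$ in $[H]^\infty$. Moreover,
\begin{equation}
\label{modulus}
\|\lambda^q(F\cup Z)-\Lambda^q(F)\|_\infty\leq16^{-h_p}
\end{equation}
whenever $q\leq p$, $F\subseteq\{h_1,\ldots,h_p\}$, $Z\in[H]^\infty$ and $\min Z>h_p$.

2) Fix $q$. Call an index $k$ active if $\Lambda^q_k(F)\neq0$ for some $F\subseteq H$ with $|F|=k-1$. Let $Z=\{z_1<z_2<\cdots\}\subseteq H$. If $k\geq2$ is inactive and $z_{k-1}\geq h_q$, then \eqref{modulus}, with $F=\{z_1,\ldots,z_{k-1}\}$ and $h_p=z_{k-1}$, gives
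\begin{equation}
\label{inactive}
|\lambda^q_k(Z)|\leq16^{-z_{k-1}}.
\end{equation}
If the index $1$ is inactive, then $\lambda^q_1(Z)\to0$ as $\min Z\to\infty$. Since $\|\lambda^q(Z)\|_\infty=1$, some index is active.

Let $i$ be the largest active index, let $E$ witness that it is active, and put $\lambda^*=\Lambda^q(E)$. The two conclusions follow from \eqref{modulus} and \eqref{inactive}.
\end{proof}

\subsection{Nonexistence of Certificates}
\label{sub:main}
The imitation will keep the trajectory in the set
\[\mathcal D=\big\{(y,b,s)\ \big|\ y\in(0,\tfrac15)\cup(\tfrac25,\tfrac35)\cup(\tfrac45,1),\ 0<s<\tfrac14\big\},\]
which is disjoint from $\X_r$. We allow the functions to depend on time, since this takes little extra work.

\begin{proposition}
\label{pro:imit}
Let $g_1,\ldots,g_m:\R^3\times\N\to[0,\infty]$ be Borel, and let $\eta\in(0,1)$. There are a state $\x^*\in\X_0$ and kernels $Q_0,Q_1,\ldots$ with the following properties.
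\begin{itemize}
\item[] (a) Each $Q_t$ is a $(\bm g(\cdot,t+1),\eta)$-imitation of $P$.
\item[] (b) The trajectory from $\x^*$ that uses $Q_t$ at time $t$ stays in $\mathcal D$ forever with probability at least $1-\eta$.
\item[] (c) The $P$-trajectory from $\x^*$ reaches $s=1$ with probability at least $1-\eta$.
\end{itemize}
If $\bm g$ does not depend on time, then all the $Q_t$ can be chosen equal.
\end{proposition}
\begin{proof}
Put $d=m+1$ and $H_0=\{4,4^2,4^3,\ldots\}$. For an integer $k\geq0$, let $\mu_k$ be the uniform law on $(0,2^{-k})$. For $k<0$, let $\mu_k=\mu_0$.

\textbf{Step 1. Tapes.}
For $n\geq1$ and integers $c_1<\cdots<c_d$ with $c_1>n+n^2$, put
\begin{equation}
\label{buffer}
p_0=n,\qquad p_k=c_k-n^2\quad(1\leq k\leq d),\qquad b=\sum_{k=0}^d2^{-p_k}.
\end{equation}
Then $2^{-n}\leq b<2^{-n+1}$. For $L>c_d$, let $\omega_n(c_1,\ldots,c_d;L)$ be the word of length $L$ with the digit $4$ in position $L$, the digit $2$ in positions $L-p_0,\ldots,L-p_d$, and the digit $0$ elsewhere. Suppose the system starts reading this word with an empty buffer. It then applies $s\mapsto[2s]$ exactly $d+1$ times and arrives at the draw with the buffer $b$ of \eqref{buffer}.

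For $\beta=\{\beta_1<\beta_2<\cdots\}\in[H_0]^\infty$, let $Y_n(\beta)\in[0,1]$ be the number whose base-$5$ expansion is the concatenation of the words
\[\omega_{n+k}\big(\beta_{kd+1},\ldots,\beta_{kd+d};\ \beta_{(k+1)d+1}-\beta_{kd+1}\big),\qquad k=0,1,2,\ldots.\]
The lengths are large enough because $H_0$ consists of powers of $4$. If $\beta_{kd+1}\leq(n+k)+(n+k)^2$ for some $k$, put $Y_n(\beta)=0$ instead. The map $Y_n$ is Borel.

\textbf{Step 2. Lower bounds on the redraw.}
For $b$ as in \eqref{buffer}, define a measure on $(0,1)$ by
\[R_b(A)=\Prob(\chi=1,\ 4u|b-r|\in A).\]
By \eqref{chi}, its mass is at most $2^{-n}$, and $\Prob(\chi=1)\geq2^{-n-1}$.

For one of the values $r\in\{0,1\}$ we have $\frac12\leq|b-r|\leq1$. Given this value, $4u|b-r|$ has density at least $\frac14$ on $(0,1)$. Hence
\begin{equation}
\label{base}
R_b\geq2^{-n-6}\mu_0.
\end{equation}

For $1\leq k\leq d$, the value $r=2^{-p_0}+\cdots+2^{-p_{k-1}}$ has probability at least $8^{-p_{k-1}}$. Given this value, $2^{-p_k}\leq|b-r|<2^{-p_k+1}$, so $4u|b-r|$ has density at least $2^{p_k-3}$ on $(0,2^{-p_k})$. For $|j|\leq n^2$, the law $\mu_{c_k+j}$ is concentrated on this interval and has density at most $2^{p_k+2n^2}$. Hence
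\begin{equation}
\label{far}
R_b\geq2^{-2n^2-n-4}\,8^{-p_{k-1}}\,\mu_{c_k+j}.
\end{equation}
The coefficient in \eqref{far} does not depend on $c_k$.

\textbf{Step 3. Linear dependences.}
Fix integers $n\geq1$ and $j$ with $|j|\leq n^2$. For $c\in H_0$ and $\beta\in[H_0]^\infty$, let $G^{n,j}(c,\beta)\in\R^d$ have first coordinate $1$. Its other $m$ coordinates are the integrals, with respect to $\mu_{c+j}$, of the functions
\begin{equation}
\label{sections}
s\mapsto g_l\big((Y_{n+1}(\beta),0,s),\ \min\beta\big),\qquad l=1,\ldots,m.
\end{equation}
An infinite integral is replaced by $0$. The map $G^{n,j}$ is Borel.

Given $Z=\{z_1<z_2<\cdots\}\in[H_0]^\infty$, put $\beta=\{z_{d+2},z_{d+3},\ldots\}$. Any $d+1$ vectors in $\R^d$ are dependent. Gaussian elimination with a fixed pivot rule therefore gives a Borel map $\lambda^{n,j}$, with values of maximum norm $1$, such that
\begin{equation}
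\label{dependence}
\sum_{k=1}^{d+1}\lambda^{n,j}_k(Z)\,G^{n,j}(z_k,\beta)=0.
\end{equation}
Apply Lemma \ref{lem:ramsey} to this countable family of maps, and let $H$ be the resulting set.

\textbf{Step 4. Postponements that the functions do not detect.}
We claim that for each $n$ there is $\kappa_n>n+n^2$ with the following property. Let $|j|\leq n^2$, let $c<c'<c_1<\cdots<c_d$ be elements of $H$ with $c\geq\kappa_n$, and let $\beta\in[H]^\infty$ satisfy $\min\beta>c_d$. Let $b$ be given by \eqref{buffer}. Then there is a finite linear combination $\rho$ of the laws $\mu_k$ such that
\begin{equation}
\label{sigma}
|\rho|\leq R_b,\qquad\sigma:=\mu_{c'+j}-\mu_{c+j}+\rho
\end{equation}
has total mass zero, and $\sigma$ annihilates each function in \eqref{sections} that is $\mu_0$-integrable.

There are finitely many $j$, so it suffices to treat one. Let $i$, $E$ and $\lambda^*$ be given by Lemma \ref{lem:ramsey} for $\lambda^{n,j}$, and take $\kappa_n$ above all elements of $E$. Put
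\[Z=E\cup\{c,c_1,\ldots,c_{d+1-i}\}\cup\beta,\qquad Z'=E\cup\{c',c_1,\ldots,c_{d+1-i}\}\cup\beta.\]
These sets differ only in their $i$-th elements. Deleting the first $d+1$ elements of either set leaves $\beta$. Write $Z=\{z_1<z_2<\cdots\}$, $\lambda=\lambda^{n,j}(Z)$ and $\lambda'=\lambda^{n,j}(Z')$. For large $\kappa_n$, both $|\lambda_i|$ and $|\lambda'_i|$ are at least $|\lambda_i^*|/2$. Define
\[\rho=\sum_{k\leq d+1,\ k\neq i}e_k\,\mu_{z_k+j},\qquad e_k=\frac{\lambda'_k}{\lambda'_i}-\frac{\lambda_k}{\lambda_i}.\]
Divide \eqref{dependence} for $Z'$ by $\lambda_i'$, divide \eqref{dependence} for $Z$ by $\lambda_i$, and subtract. The first coordinate shows that $\sigma$ has mass zero. The other coordinates give the annihilation property, because a $\mu_0$-integrable function is integrable for every $\mu_k$.

It remains to show that $|e_k|\mu_{z_k+j}\leq R_b/d$ for each of the $d$ terms of $\rho$.

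1) Let $k<i$. Then $z_k\in E$ is fixed, so $\mu_{z_k+j}$ is at most a fixed multiple of $\mu_0$. By Lemma \ref{lem:ramsey}, $e_k\to0$ as $\kappa_n\to\infty$, uniformly in all the choices above. The bound follows from \eqref{base}.

2) Let $k=i+q$ with $q\geq1$. Then $z_k=c_q$. Put $c_0=c$, so that $p_{q-1}\leq c_{q-1}$. By Lemma \ref{lem:ramsey}, both $|\lambda_k|$ and $|\lambda'_k|$ are at most $16^{-c_{q-1}}$. With \eqref{far}, this gives
\[|e_k|\,\mu_{c_q+j}\leq\frac{4\cdot16^{-c_{q-1}}}{|\lambda_i^*|}\,2^{2n^2+n+4}\,8^{c_{q-1}}R_b\leq\frac{2^{2n^2+n+6-\kappa_n}}{|\lambda_i^*|}\,R_b.\]
The last coefficient is at most $1/d$ for large $\kappa_n$. This proves the claim.

\textbf{Step 5. The initial state.}
Choose elements
\[\ell_1<c_{1,1}<\cdots<c_{1,d}<\ell_2<c_{2,1}<\cdots<c_{2,d}<\ell_3<\cdots\]
of $H$ such that
\begin{equation}
\label{anchors}
\ell_a>\max\{(2a+1)^2,\kappa_1,\ldots,\kappa_{2a}\}.
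\end{equation}
Let $\beta^n=\{c_{n',k}\mid n'>n,\ 1\leq k\leq d\}$. Let $b_n$ be the buffer \eqref{buffer} for $n$ and $c_{n,1},\ldots,c_{n,d}$. Put
\[y_n=\big(4+Y_{n+1}(\beta^n)\big)/5,\qquad T_n=c_{n+1,1}-1=\min\beta^n-1.\]
Since $c_{n,1}>\kappa_n>n+n^2$ for every $n$, the exceptional case in the definition of $Y_{n+1}(\beta^n)$ never occurs.

Fix $N\geq d+3$ with $e(N,\eta/8)\leq\eta$. Let $y^*$ have the base-$5$ expansion consisting of the word $\omega_N(c_{N,1},\ldots,c_{N,d};c_{N+1,1})$ followed by the expansion of $Y_{N+1}(\beta^N)$. Put
\[\x^*=\big(y^*,\,-1,\,2^{-\ell_{N-1}-d-3}\big)\in\X_0.\]
The expansion of $y^*$ uses only the digits $0,2,4$, and it uses $2$ infinitely often. So $y(t)$ always lies in one of the three open intervals in the definition of $\mathcal D$. The draws occur exactly at the times $T_n$ with $n\geq N$. The draw at time $T_n$ takes $(y,b)=(y_n,b_n)$ to $(Y_{n+1}(\beta^n),0)$.

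\textbf{Step 6. The kernels.}
For $s>0$, let $k(s)$ be the integer with $2^{-k(s)}\leq4s<2^{-k(s)+1}$. For $a<n\leq2a+1$, put
\[I_{n,a}=\{s>0\mid|k(s)-\ell_a|\leq n^2\}.\]
By \eqref{anchors}, $k(s)\geq1$ on $I_{n,a}$, so $I_{n,a}\subseteq(0,\frac14)$. For fixed $n$ these sets are disjoint, since $\ell_{a+1}-\ell_a\geq3\ell_a>2n^2$.

Let $n\geq N$, let $(n,a)$ be admissible, and let $\x=(y_n,b_n,s)$ with $s\in I_{n,a}$. Put $j=k(s)-\ell_a$. By \eqref{anchors}, Step 4 applies with
\[c=\ell_a,\qquad c'=\ell_n,\qquad c_k=c_{n,k},\qquad\beta=\beta^n.\]
Let $\sigma$ be the resulting measure. The first two coordinates of the successor of $\x$ are deterministic, so we regard $P(\x,\cdot)$ as a law for the third. Define
\begin{equation}
\label{Q}
Q_{T_n}(\x,\cdot)=P(\x,\cdot)+\tfrac\eta4\,\sigma.
\end{equation}
At all other states and times, put $Q_t(\x,\cdot)=P(\x,\cdot)$. The added term is constant on each of countably many Borel sets, so $Q_t$ is Borel.

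The event $\chi=0$ has probability $1-b_n\geq\frac12$. On this event the next value of $s$ is uniform on $(0,4s)$, and this law dominates $\frac12\mu_{k(s)}$. Adding the contribution of the event $\chi=1$ gives
\[P(\x,\cdot)\geq\tfrac14\mu_{\ell_a+j}+R_{b_n}.\]
Together with \eqref{sigma}, this yields
\begin{equation}
\label{sandwich}
(1-\eta)P(\x,\cdot)+\tfrac\eta4\mu_{\ell_n+j}\ \leq\ Q_{T_n}(\x,\cdot)\ \leq\ P(\x,\cdot)+\mu_{\ell_n+j}+R_{b_n}.
\end{equation}
Thus \eqref{Q} is a probability measure. By \eqref{base}, it is at most a finite multiple of $P(\x,\cdot)$.

On the successors of $\x$, the function $g_l(\cdot,T_n+1)$ is the function \eqref{sections} with $\beta=\beta^n$. If it is $\mu_0$-integrable, then $\sigma$ annihilates it. If it is not, then its expectations under $P$ and $Q_{T_n}$ are both infinite, by \eqref{base} and \eqref{sandwich}. This proves (a).

\textbf{Step 7. The trajectory under the imitation.}
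Start from $\x^*$, use the kernels $Q_t$, and let $S_n=s(T_n)$. Then $S_N=2^{-\ell_{N-1}-2}\in I_{N,N-1}$. Also $S_{n+1}=[2^{d+1}s']$, where $s'$ is the outcome of the draw at time $T_n$. We verify \eqref{survive}.

For $k\geq1$, put $J_k=[2^{-n-k},2^{-k+1}]$. If $s'\in J_k$, then
\[|k(2^{d+1}s')-k|\leq n+d+4\leq2n+1.\]
Now let $(n,a)$ be admissible, let $S_n=s\in I_{n,a}$, and put $j=k(s)-\ell_a$. Since $n^2+2n+1=(n+1)^2$, we obtain
\[s'\in J_{\ell_a+j}\ \Rightarrow\ S_{n+1}\in I_{n+1,a},\qquad s'\in J_{\ell_n+j}\ \Rightarrow\ S_{n+1}\in I_{n+1,n}.\]
No truncation occurs here, because both sets lie in $(0,\frac14)$.

Consider the three terms in the upper bound of \eqref{sandwich}.
\begin{itemize}
\item Under $P$, we have $s'\in J_{\ell_a+j}$ whenever $\chi=0$ and $u\geq2^{-n}$. This fails with probability at most $b_n+2^{-n}\leq3\cdot2^{-n}$.
\item The law $\mu_{\ell_n+j}$ gives mass $2^{-n}$ to the complement of $J_{\ell_n+j}$.
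\item The measure $R_{b_n}$ has mass at most $2^{-n}$.
\end{itemize}
This gives the first inequality of \eqref{survive}. The lower bound of \eqref{sandwich} gives the second with $\delta=\eta/8$.

By Lemma \ref{lem:survive}, with probability at least $1-\eta$ all the $S_n$ lie in $(0,\frac14)$. Steps other than draws either keep $s$ or apply $s\mapsto[2s]$. On this event, therefore, $0<s(t)<\frac14$ for all $t$. This proves (b).

\textbf{Step 8. The remaining assertions.}
Under $P$, we have $\chi=0$ at every draw with probability at least
\[1-\sum_{n\geq N}b_n\geq1-4\cdot2^{-N}\geq1-\eta.\]
On this event, $s$ almost surely stays positive and reaches $1$, as in case 3) of Proposition \ref{pro:as}. This proves (c).

If $\bm g$ does not depend on time, use the modifications \eqref{Q} at all times. The $b_n$ are distinct, so this defines a single kernel, and (a) still holds. The trajectory from $\x^*$ has $(y,b)=(y_n,b_n)$ only at time $T_n$, so its law is unchanged.
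\end{proof}

\begin{theorem}
\label{thm:main}
For the system \eqref{example} with the sets \eqref{sets}, the reach-avoid probability is one at every state of $\X$. Nevertheless, for every $\epsilon\in(0,1]$, the system satisfies no sufficient barrier-like condition for the specification $(\X,\X_r,\X_0,\epsilon)$. In particular, no barrier-like condition is sufficient and necessary for reach-avoid verification over initial sets.
\end{theorem}
\begin{proof}
The first assertion is Proposition \ref{pro:as}. Suppose that $P$ satisfies a sufficient barrier-like condition. Take $\bm g$ and $\eta$ from Definition \ref{def:cond}, and decrease $\eta$ so that $\eta<\epsilon$. Proposition \ref{pro:imit} gives a $(\bm g,\eta)$-imitation $Q$ and a state $\x^*\in\X_0$ with $V_Q(\x^*)\leq\eta<\epsilon$. But $Q$ satisfies the same condition, which contradicts sufficiency.
\end{proof}

\begin{remark}
The system \eqref{example} satisfies Assumption 1 of \cite{xue2024}, since it leaves $\X\setminus\X_r$ almost surely from every state. The imitation violates this assumption. So the assumption itself cannot be characterized by a barrier-like condition. $\blacksquare$
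\end{remark}

\begin{remark}
\label{rem:countable}
Finiteness of the family is essential. For any system, let $v_k$ be the discounted value function of \cite{xue2024} with $\gamma=1-2^{-k}$, $k\geq1$. Each $v_k$ satisfies the last three constraints of \eqref{discount}, and $\sup_kv_k=V_P$ \cite[Lemma 3]{xue2024}. Conversely, those three constraints imply $v\leq V_P$. Hence a specification holds if and only if there is a sequence of such functions with $\sup_kv_k\geq\epsilon$ on $\X_0$. Over initial sets, one function is therefore always enough for safety, while reach-avoid can require a countably infinite family. $\blacksquare$
\end{remark}

\subsection{The Hypotheses of the Known Converse Theorem}
\label{sub:four}
When $\epsilon<1$, the example satisfies (H1), (H3) and (H4). We now show that each of the other hypotheses is also needed.

\begin{theorem}
\label{thm:four}
For each of the hypotheses (H1)--(H4), there are a system and a specification with $\epsilon=\frac12$ such that the other three hypotheses hold, the specification holds, and no sufficient barrier-like condition is satisfied.
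\end{theorem}
\begin{proof}
In each case it suffices to find, for every finite family and every $\eta<\frac12$, an imitation for which the specification fails. We write $Q$ and $\x^*$ for the time-independent kernel and the state given by Proposition \ref{pro:imit}.

1) \emph{Without (H2).} This is Theorem \ref{thm:main}.

2) \emph{Without (H1).} Redefine $\bm f$ to be $(0,\frac32,0)$ on $\X_r$, and use the open target $\{\x\in\X\mid b>1\}$. From $\X_0$, the new target is entered exactly one step after $\X_r$, hence with probability one. The kernel that agrees with the new system on $\X_r$ and with $Q$ elsewhere is an imitation. Its reach-avoid probability from $\x^*$ is at most $\eta$.

3) \emph{Without (H3).} Keep $\bm f$ and $\X$, and use the open target $\X_r^\circ=\{\x\in\X\mid s>\frac12\}$. Let $V^\circ$ be the corresponding reach-avoid probability under $P$. For each disturbance sequence, the set of successful initial states is open. By Fatou's lemma, $V^\circ$ is lower semicontinuous, as in \cite{xueong}. Take the open initial set
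\[\{\x\in\X\mid s<\tfrac12,\ V^\circ(\x)>\tfrac12\}.\]
It contains $\x^*$ by Proposition \ref{pro:imit}(c). By (b), the $Q$-trajectory from $\x^*$ reaches $\X_r^\circ$ with probability at most $\eta$.

4) \emph{Without (H4).} We add a first step that enters the system \eqref{example} with a small probability $\tau$, and otherwise succeeds or fails at once.

For $\x\in\X_0$, let $W(\x)$ be the probability that the $P$-trajectory lies in $\X_r^\circ$ at some time $t\geq1$. As in 3), $W$ is lower semicontinuous. The functions
\[W_\tau(\x)=\inf_{\x'\in\X_0}\big(W(\x')+\|\x-\x'\|/\tau\big),\qquad\tau>0,\]
are continuous, satisfy $0\leq W_\tau\leq W$, and converge pointwise to $W$ as $\tau\to0$. Let $\mathcal T=\{0\}\cup\{2^{-j}\mid j\geq2\}$. On $\X_0\times\mathcal T$, put
\[\alpha(\x,0)=\tfrac12,\qquad\alpha(\x,\tau)=\frac{\frac12-\tau W_\tau(\x)}{1-\tau}\quad(\tau>0).\]
This function is continuous and takes values in $[\frac13,\frac23]$. Extend it continuously to $\R^4$.

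Add independent disturbances $J$ and $u'$, where $\Prob(J=j)=2^{-j}$ for $j\geq1$ and $u'$ is uniform on $[0,1]$. Put $\psi_j(\tau)=[1-2^{j+1}|\tau-2^{-j}|]$. On $\mathcal T$, this is the indicator of $\tau=2^{-j}$. Consider the system
\[(\x,\tau,w)\mapsto\Big(\bm f(\x,\bm\theta),\ 0,\ 2+[w-2]\big(1-\psi_J(\tau)\big)\big(\alpha(\x,\tau)-u'-2\big)\Big)\]
on $\R^5$. Its safe set is $\X\times(-1,1)\times(0,4)$. Its target consists of the safe states with $w<\frac32$, together with those having $w<\frac52$ and $s>\frac12$. Its initial set is $\X_0\times\mathcal T\times\{3\}$. Thus (H1)--(H3) hold.

From an initial state $(\x,\tau,3)$, with probability $\tau$ the variable $w$ becomes $2$ and stays there. Otherwise it becomes $\alpha(\x,\tau)-u'$. The state is then in the target with probability $\alpha(\x,\tau)$, and is unsafe with the remaining probability. The reach-avoid probability is therefore $\frac12$ for $\tau=0$. For $\tau>0$ it is
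\[\tau W(\x)+(1-\tau)\alpha(\x,\tau)=\tfrac12+\tau\big(W(\x)-W_\tau(\x)\big)\geq\tfrac12.\]
So the specification holds.

Given a finite family on $\R^5$, apply Proposition \ref{pro:imit} to its restriction to the invariant set $\R^3\times\{(0,2)\}$. Use $Q$ on that set and keep all other transitions. This defines an imitation. The first step of \eqref{example} from $\x^*$ is deterministic, so it is the same under $P$ and $Q$. Hence the reach-avoid probability of the imitation from $(\x^*,\tau,3)$ is at most
\[\tfrac12+\tau\big(\eta-W_\tau(\x^*)\big).\]
Since $W(\x^*)\geq1-\eta>\eta$, this is less than $\frac12$ for small positive $\tau\in\mathcal T$.
\end{proof}

\section{Examples}
\label{sec:ex}
This section checks Definition \ref{def:cond} for several standard kinds of conditions. By Theorem \ref{thm:main}, no sufficient condition of these kinds certifies a positive threshold for \eqref{example} and \eqref{sets}.

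\begin{example}[Drift Inequalities]
Suppose a condition asks for functions $v_1,\ldots,v_m$ satisfying a statement that refers to the system only through $Pv_1,\ldots,Pv_m$ and the null sets of the measures $P(\x,\cdot)$. List the positive and negative parts of the $v_i$ in $\bm g$. The same functions then satisfy the same statement for every imitation, so the condition is barrier-like.

This covers \eqref{discount}, its version with an additive constant \cite{xuecont}, the two-function condition of \cite{xue2021}, reach-avoid supermartingales \cite{zikelic}, and lexicographic ranking supermartingales given by functions of the state \cite{agrawal}. The statement may also involve state-dependent discount factors, comparison functions, growth requirements and almost-sure invariants.
\end{example}

\begin{example}[Supermartingale and Variant Rules]
Rules in the style of \cite{mciver,ms,mss} combine a drift inequality for a function $v$ with a progress requirement such as
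\[P\big(\x,\{\x'\mid U(\x')\leq U(\x)-\Delta(v(\x))\}\big)\geq\pi(v(\x)).\]
The variant $U$ and the positive functions $\Delta$ and $\pi$ are part of the certificate. A $(\bm g,\frac12)$-imitation satisfies this requirement with $\pi/2$ in place of $\pi$. So these rules are barrier-like as well.
\end{example}

\begin{example}[Several Steps, Finite Memory and Time]
Conditions on $k$-step expectations, as in $k$-induction \cite{anand}, are barrier-like. If $v\geq0$ and $\bm g$ contains $v,Pv,\ldots,P^{k-1}v$, then induction gives $Q^jv=P^jv$ for $j\leq k$.

A function $v(\x,q)$ may also depend on the state $q$ of a finite automaton with update $q'=A(q,\x')$. In this case, list the functions $\x'\mapsto v(\x',A(q,\x'))$ for all $q$.

Finally, Proposition \ref{pro:imit} excludes finitely many time-dependent functions $v(\x,t)$, provided the condition imposed on them is sufficient for time-varying systems.
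\end{example}

\section{Conclusion}
\label{sec:con}
Over initial sets, safety is characterized by one barrier function, whereas reach-avoid is characterized by no condition in the class of Definition \ref{def:cond}. The failure occurs for a continuous, piecewise polynomial system in three dimensions and at every positive threshold. Within this class, each of the four hypotheses of the known set-based converse theorem is needed.

Two questions remain open. The first is whether the impossibility persists when expectations of functions $g(\x,\x')$ of two consecutive states are allowed. Our proof does not extend to this case, because such a function can read the buffer before it is erased. The second is whether the impossibility occurs for a polynomial map with an absolutely continuous disturbance. Our example uses several polynomial pieces and a discrete disturbance component.

\end{document}
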